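# Covariance selection by cross validation: the sharp separation constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when thresholding the sample correlation matrix at a cross-validated level recovers the zero pattern exactly. The observations are normal, $\log p=o(n)$, the uncorrelated pairs satisfy a weak dependence condition, and there are $p^{o(1)}$ splits. Suppose that at most $p^\beta$ correlations are nonzero and that a fraction $\theta\in(0,1)$ of the sample is used for training. We show that the critical separation is $c^*(\theta,\beta)(\log p/n)^{1/2}$, where $c^*$ is explicit and is at most 4 for $\theta\ge1/2$. For $\theta=1$, cross validation matches the best possible threshold if the validation fraction vanishes slowly enough. With the usual validation size $n/\log n$ and well separated correlations, it is consistent if and only if $p$ grows faster than every power of $n$.

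*Keywords:* Covariance selection, Cross validation, Large correlation matrix, Phase transition, Thresholding

## 1. Introduction

Thresholding is a standard way to locate the zeros of a large covariance matrix. Its theory usually concerns a prescribed threshold, whereas in practice the threshold is chosen by cross validation.

Let $X_1,\dots,X_n$ be independent $p$-dimensional observations with correlation matrix $\Gamma=(\rho_{ij})$ and sample correlation matrix $R=(r_{ij})$. Put $T_t(R)=[r_{ij}\mathcal I(|r_{ij}|>t)]$. The sample is split $N$ times into a training set of size $n_1$ and a validation set of size $n_2=n-n_1$. If $R_{1,\nu}$ and $R_{2,\nu}$ are their sample correlation matrices in split $\nu$, the threshold is chosen to minimize
$$CV(t)=\frac1N\sum_{\nu=1}^N\|T_t(R_{1,\nu})-R_{2,\nu}\|_F^2. \tag{1}$$

Bickel and Levina (2008) proposed this criterion for covariances, with $n_2=n/\log n$, and justified it under Frobenius loss. Fang et al. (2013) compared splitting ratios by simulation. Jiang (2013) showed that some threshold recovers the zero pattern of $\Gamma$ when the nonzero correlations exceed a large multiple of $(\log p/n)^{1/2}$. The threshold in that theorem depends on the unknown separation, and the accompanying simulations use (1) instead.

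The closest result for a cross-validated threshold is Proposition 2 of Cai and Liu (2011). It treats studentized covariances, a fixed grid of thresholds, $\log p=o(n^{1/3})$, and $O\{(\log p)^\gamma\}$ nonzero entries per row with $\gamma<1$. It shows that no entry is missed when the separation constant exceeds 6, but its bound allows order $p$ or more false entries. The same authors obtain exact recovery above the constant 4 with a prescribed threshold.

There are reasons to expect that (1) cannot give exact recovery. In linear regression of fixed dimension, selection consistency requires $n_2/n\to1$ (Shao, 1993; Zhang, 1993), although Yang (2007) showed that this need not hold when nonparametric procedures are compared. Cross validation is also inconsistent for the Lasso in Gaussian graphical models (Lyu et al., 2024).

We ask how much separation the minimizer of (1) needs for exact recovery, and which splits allow it. Section 2 gives the sharp constant for normal data under a weak dependence condition that permits dense matrices. Section 3 determines when the validation set is too small. To our knowledge, exact recovery has not previously been established for this procedure.

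## 2. Covariance selection with a cross-validated threshold

Assume that the observations are identically distributed and normal, with unknown means and variances. Write $e=(i,j)$ for a pair with $i<j$, and define
$$G=\{e:\rho_e\ne0\},\qquad H=\{e:\rho_e=0\},\qquad \hat G(t)=\{e:|r_e|\ge t\}.$$
The splits may be chosen in any way independent of the data. This includes random splitting and $V$-fold cross validation with equal folds. Let $\hat t$ be the smallest minimizer of (1) on $[0,1)$, which exists because $CV$ is a right-continuous step function. Put
$$\tau=(\log p/n)^{1/2},\qquad \lambda=(n_2/n)\log p.$$
For $0<\theta\le1$ and $0\le\beta\le2$, define
$$c^*(\theta,\beta)=\max_{0\le s\le(2\beta)^{1/2}}\Big[s+\{s^2+(4-s^2)/\theta\}^{1/2}\Big]. \tag{2}$$
The maximum is attained at $s=(2\beta)^{1/2}$ if $\beta(1-\theta)\le2\theta$. Otherwise it equals $2\{\theta(1-\theta)\}^{-1/2}$.

Call distinct pairs $e,e'\in H$ *linked* if every index belonging to exactly one of them is correlated with some other index in $e\cup e'$. Let $\kappa(e,e')\in[0,1]$ be the spectral norm of the submatrix of $\Gamma$ with rows $e\setminus e'$ and columns $e'\setminus e$. We use three conditions.

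**Condition 1.** For some constant $\delta>0$, $|H|\ge\delta p^2$ and
$$\sum_{e,e'\text{ linked}}p^{-4/\{1+\kappa(e,e')\}}=O(p^{-\delta}).$$

There are $O(p|G|+|G|^2)$ linked pairs. Hence Condition 1 holds for every $\Gamma$ with $|G|\le p^\beta$ and $\beta<1$. It holds for $1\le\beta<2$ if $\kappa\le\kappa_0$ for a constant with $\beta(1+\kappa_0)<2$. It covers both simulation models of Jiang (2013): the banded model has $|G|=O(p)$ and $\kappa$ bounded away from one, and in the dense model the sum is $O(p^{3-4/1.3})$.

Some such condition is needed. If the variables form two independent blocks of identical variables, all pairs in $H$ have the same sample correlation. For $N=1$ and $n_2\le n_1$, we then have $\hat t=0$ with probability at least $1/4$.

**Condition 2.** $p\to\infty$, $\log p=o(n)$, $n_1/n\to\theta\in(0,1]$ and $\log N=o(\log p)$.

**Condition 3.** $|\rho_e|\ge k=k(n,p)$ for all $e\in G$, and $n_2k^2/\log(N\log p)\to\infty$.

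**Theorem 1.** *Suppose that Conditions 1–3 hold, $\lambda\to\infty$, $|G|\le p^\beta$, and $k\ge c\tau$ for a constant $c>c^*(\theta,\beta)$. Then*
$$\mathrm{pr}\{\hat G(\hat t)=G\}\to1.$$

If $\theta<1$, both $\lambda\to\infty$ and the limit in Condition 3 follow from the other assumptions. Also $c^*(\theta,2)=4$ for $\theta\ge1/2$. Thus, under Conditions 1 and 2, any constant above 4 suffices for $V$-fold cross validation with any fixed $V\ge2$. The next theorem shows that (2) cannot be lowered.

**Theorem 2.** *Suppose that Condition 2 holds, $\liminf\lambda>0$ and $0<c<c^*(\theta,\beta)$. There are a constant $c'\ge c$ and integers $2\le p_0\le p/2$ with the following property. The matrix $\Gamma$ with $\rho_{ij}=c'\tau$ for $i<j\le p_0$, and no other correlations, satisfies Condition 1 and $|G|\le p^\beta$, and*
$$\mathrm{pr}\{\hat G(\hat t)=G\}\to0.$$
*If $c<c^*(1,\beta)=2+(2\beta)^{1/2}$, they can be chosen so that $\mathrm{pr}\{\hat G(t)=G\text{ for some }t\}\to0$.*

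The constant $2+(2\beta)^{1/2}$ corresponds to the known exact recovery boundary for sparse means (Butucea et al., 2018; Gao and Stoev, 2020). Cross validation attains it, without knowledge of $k$ or $\beta$, whenever $n_2/n\to0$ and $\lambda/\log(N\log p)\to\infty$.

To interpret (2), imagine $p^{s^2/2}$ correlations of size $c\tau$ with independent estimates. At threshold $v\tau$, a training set gives about $p^{2-\theta v^2/2}$ false entries and $p^{s^2/2-\theta(c-v)^2/2}$ missed entries. Cross validation balances these numbers. Nothing is missed in the full sample if the balance occurs below $v=c-s$, which leads to (2).

Theorem 1 has to allow strong dependence among the estimates of the nonzero correlations, and then this count is invalid. Proposition 1 in the Appendix replaces it.

## 3. Extension to small validation sets

We now consider bounded $\lambda$. The largest spurious training correlations are near $2\tau$. Retaining one lowers (1) when its validation value exceeds about $\tau$ in the same direction. This has probability near $\Phi(-\lambda^{1/2})$, where $\Phi$ is the standard normal distribution function. Averaging over splits does not remove the resulting errors.

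**Theorem 3.** *Suppose that Conditions 1–3 hold, $n_2/n^{2/3}\to\infty$ and $\lambda$ is bounded. Then*
$$\limsup\,\mathrm{pr}\{\hat G(\hat t)\subseteq G\}<1.$$

Theorem 3 also applies along subsequences. Hence, if $n_2/n^{2/3}\to\infty$ and the other assumptions of Theorem 1 hold, consistency is equivalent to $\lambda\to\infty$. For $n_2=\lfloor n/\log n\rfloor$, this means $\log p/\log n\to\infty$.

For a single split, the errors of the training estimate have an explicit limit law.

**Theorem 4.** *Suppose that Conditions 1–3 hold, $N=1$ and $\lambda\to\lambda_0\in(0,\infty)$. With probability tending to one, $T_{\hat t}(R_{1,1})$ retains all of $G$. The number $Y_n$ of pairs in $H$ that it retains satisfies*
$$Ez^{Y_n}\to\exp\Big[-\sum_{j=1}^\infty\frac{1-z^j}{j}\,\Phi\{-(j\lambda_0)^{1/2}\}\Big],\qquad0\le z\le1.$$

Woodroofe (1982) and Zhang (1993) obtained laws of this type, based on chi-squared random walks, for nested models.

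## 4. Numerical illustration

The numbers in this section are evaluations of the limiting formulas, not simulations.

Table 1: Values of $c^*(\theta,\beta)$.

| Split | $\theta$ | $\beta=0$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| Slowly vanishing validation fraction | 1 | 2.00 | 3.41 | 4.00 |
| 10-fold | 9/10 | 2.11 | 3.47 | 4.00 |
| 5-fold | 4/5 | 2.24 | 3.54 | 4.00 |
| 2-fold | 1/2 | 2.83 | 3.86 | 4.00 |
| Reverse 3-fold | 1/3 | 3.46 | 4.24 | 4.24 |
| Reverse 10-fold | 1/10 | 6.32 | 6.67 | 6.67 |

The required sample size is proportional to the square of the entry. For $\beta=1$, 5-fold cross validation needs about 7% more observations than the best threshold. The last two rows show that a dominant validation set, which is needed in fixed dimension, is costly here.

For $n_2=\lfloor n/\log n\rfloor$ and $p=n^{1/2},n,n^2$, Theorem 4 gives $\lim\mathrm{pr}(Y_n=0)\approx0.67,\ 0.80,\ 0.91$, respectively.

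## Appendix A. Technical details

We condition on the splits. Write $L=\log p$, $s_0=(2\beta)^{1/2}$ and $\langle\cdot\rangle$ for an average over splits. "Whp" means with probability tending to one, and $C$ is a constant that may change between occurrences.

Let $r_e^A$ be the sample correlation computed from $A\subseteq\{1,\dots,n\}$. For a split $(A_1,A_2)$, whose index we suppress, put
$$x_e=r_e^{A_1},\qquad y_e=r_e^{A_2},\qquad g_e=2x_ey_e-x_e^2.$$
Then $CV(t)$ is a constant plus $2D(t)$, where $D=D_H+D_G$ and
$$D_H(t)=-\Big\langle\sum_{e\in H}g_e\mathcal I(|x_e|>t)\Big\rangle,\qquad D_G(t)=\Big\langle\sum_{e\in G}g_e\mathcal I(|x_e|\le t)\Big\rangle.$$

Let $Z_{il}$ be the $l$th observation on variable $i$, standardized by its population mean and variance. Put
$$U_{el}=Z_{il}Z_{jl}-\rho_e(Z_{il}^2+Z_{jl}^2)/2,$$
and let $\bar U_e^A$ be its average over $l\in A$. The $U_{el}$ are centred and uniformly subexponential, with variance $(1-\rho_e^2)^2\le1$. For $e\in G$, we multiply $\rho_e$, $r_e^A$ and $U_{el}$ by the sign of $\rho_e$. This leaves $D$ and $\hat G$ unchanged and makes $\rho_e>0$.

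For $e\in H$ and $|A|=j\ge4$, $r_e^A$ is symmetric with variance $1/(j-1)$, and $|r_e^A|$ has the log-concave density $b_j(1-x^2)^{(j-4)/2}$, where $b_j\sim(2j/\pi)^{1/2}$. The law is the same conditionally on either of the two variables (Anderson, 2003). Denote the tail function of $|r_e^A|$ by $Q_j$, and put
$$M(t)=|H|Q_{n_1}(t),\qquad m(t)=ED_H(t)=|H|E\{x_e^2\mathcal I(|x_e|>t)\}.$$

Besides standard concentration and comparison inequalities (Boucheron et al., 2013), we use two results. Proposition 1 of Jiang (2013) gives, for normal data and $v>0$,
$$\mathrm{pr}(|y_e-\rho_e|\ge v)\le C\exp(-n_2v^2/C). \tag{A.1}$$
Nelson's (1973) inequality states that if $\xi,\xi'$ are jointly normal standard vectors whose cross-covariance has spectral norm $\kappa$, then $E|\phi(\xi)\psi(\xi')|\le\|\phi(\xi)\|_{1+\kappa}\|\psi(\xi')\|_{1+\kappa}$.

Condition 2 is assumed throughout.

**Lemma 1.** *Let $|A|/n\to\alpha>0$ and fix $v>0$. Then $Q_{|A|}(v\tau)=p^{-\alpha v^2/2+o(1)}$. Uniformly in $e$, we have $r_e^A=\rho_e+\bar U_e^A+O(\tau^2)$ outside an event of probability $O(p^{-10})$, and*
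$$\mathrm{pr}(|r_e^A-\rho_e|\ge v\tau)\le p^{-\alpha v^2/2+o(1)}+O(p^{-10}).$$

*Proof.* The first claim follows by integrating the density. By Bernstein's inequality, the five sample moments determining $r_e^A$ are within $C\tau$ of their means outside an event of probability $O(p^{-10})$. Taylor's formula gives the expansion. Bernstein's inequality for $\bar U_e^A$ gives the last claim, since $\tau\to0$. ∎

We record three consequences. If $|G|\le p^\beta$ and $\varepsilon>0$, a union bound shows that whp, in every split,
$$\max_{H}|x_e|\le(2\theta^{-1/2}+\varepsilon)\tau,\qquad\max_G|x_e-\rho_e|\le(s_0\theta^{-1/2}+\varepsilon)\tau. \tag{A.2}$$
If $\liminf\lambda>0$, then $E|y_e-\rho_e|=O(\tau)$ by (A.1). Since $x_e$ and $y_e$ are independent, for fixed $v>0$,
$$m(v\tau)=\tau^2p^{2-\theta v^2/2+o(1)},\qquad E\sum_H|g_e|\mathcal I(|x_e|>v\tau)\le Cm(v\tau). \tag{A.3}$$
If also $\rho_e\ge c\tau$ on $G$, then
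$$\sup_{t\le v\tau}|D_G(t)|=o_P(\tau^2p^b)\quad\text{for every }b>\max\{0,\ \beta-\theta(c-v)_+^2/2\}. \tag{A.4}$$
Indeed, by (A.2) only pairs with $\rho_e\le C\tau$ contribute. For these, $E|g_e|\mathcal I(|x_e|\le v\tau)\le C\tau^2\mathrm{pr}(x_e\le v\tau)$, and Lemma 1 applies.

**Lemma 2.** *Assume Condition 1 and let $M(t_0)\ge1$.*

*(a) If $e,e'\in H$ are distinct and not linked, $(x_e,y_e)$ and $(x_{e'},y_{e'})$ are independent. The expected number of linked pairs with $|x_e|,|x_{e'}|>t_0$ is at most $CM(t_0)^2p^{-\delta}$. The number of $e\in H$ with $|x_e|>t_0$ has variance at most $C\{M(t_0)+M(t_0)^2p^{-\delta}\}$. The corresponding statements hold for the $r_e$, with $Q_n$ in place of $Q_{n_1}$.*

*(b) If $\liminf\lambda>0$, then*
$$E\sup_{t\le t_0}|D_H(t)/m(t)-1|\le CM(t_0)^{-1/3}+o(1).$$

*Proof.* If the pairs are not linked, one of them, say $e'$, contains an unshared variable that is independent of all the others involved. Given those others, $(x_{e'},y_{e'})$ has its unconditional law. This proves independence.

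Let $h$ be one of $1$, $x^2$, $(xy)_+$, $(xy)_-$. For $t\le t_0$ put
$$\phi_e=h(x_e,y_e)\mathcal I(|x_e|>t),\qquad q=Q_{n_1}(t)\ge p^{-2},\qquad\bar h(t)=E(h\mid|x_e|>t).$$
The function $\bar h$ is nondecreasing. Moment comparison for nonnegative log-concave variables gives $E(h^2\mid|x_e|>t)\le C\bar h^2$.

For linked pairs we apply Nelson's inequality, first conditioning on the common variable if there is one. This gives
$$E\phi_e\phi_{e'}\le C\bar h^2q^{2/(1+\kappa)}\le C\bar h^2q^2p^4\,p^{-4/(1+\kappa)}.$$
Hence $F(t)=\sum_H\phi_e$, whose mean is $f(t)=M(t)\bar h(t)$, satisfies
$$\mathrm{var}\,F(t)\le Cf(t)^2\{1/M(t)+p^{-\delta}\}.$$
Taking $h=1$, in a training set or in the full sample, proves (a).

For (b), put $\omega=1/M(t_0)+Lp^{-\delta}$ and $\varepsilon=\omega^{1/3}$. Choose $t_0>t_1>\dots>t_J=0$ so that $f$ increases by the factor $1+\varepsilon$ at each step, and by at most this factor at the last step. Since $\bar h$ is nondecreasing, $M(t_j)\ge(1+\varepsilon)^jM(t_0)$ for $j<J$. Thus $J\le CL/\varepsilon$ and $\sum_j\mathrm{var}\{F(t_j)/f(t_j)\}\le C\omega/\varepsilon$. Monotonicity of $F$ and $f$ now gives
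$$E\sup_{t\le t_0}|F(t)/f(t)-1|\le\varepsilon+C(\omega/\varepsilon)^{1/2}\le C\omega^{1/3}. \tag{A.5}$$

One split contributes $F_{x^2}-2F_{(xy)_+}+2F_{(xy)_-}$ to $D_H$. The last two sums have a common mean, whose ratio to $m(t)$ is at most $C\tau/\max(t,n^{-1/2})$. For $t\ge\tau$ this ratio is bounded and (A.5) suffices. For $t\le\tau$ it is $O(L^{1/2})$, and we apply (A.5) with $\tau$ in place of $t_0$, using $M(\tau)\ge p$. Averaging over splits proves (b). ∎

**Lemma 3.** *Assume Condition 3 and $k\ge c\tau$ with $c>2\theta^{-1/2}$. There is $c_0>0$ such that, for any nonrandom $a=a_n\ge0$, whp*
$$D_G(t)-D_G(a)\ge c_0\tau^2\big\langle\#\{e\in G:a<x_e\le t\}\big\rangle\quad\text{for all }t>a.$$
*In particular, whp $D_G\ge0$.*

*Proof.* By (A.2) with $\beta=2$, there is $\varepsilon>0$ such that whp $\varepsilon\rho_e\le x_e\le(2-\varepsilon)\rho_e$ on $G$ in all splits. Fix a split and condition on training data with this property. Put
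$$w_e=\varepsilon x_e\rho_e/2,\qquad B_e'=4|y_e-\rho_e|/(\varepsilon\rho_e),\qquad B_e=B_e'\mathcal I(B_e'>1).$$
Then $g_e=x_e(2\rho_e-x_e)+2x_e(y_e-\rho_e)\ge w_e(1-B_e)$. By (A.1), $EB_e\le C\exp(-n_2\rho_e^2/C)$.

For each $j\ge0$, list the pairs with $2^jk\le\rho_e<2^{j+1}k$ and $x_e>a$ in increasing order of $x_e$. Their weights have bounded ratios, so the cumulative weights occupy $O(L)$ dyadic intervals. Suppose that an initial segment has $\sum w_eB_e>\frac12\sum w_e$. Then the longest initial segment with total weight in the same dyadic interval has $\sum w_eB_e>\frac14\sum w_e$. By Markov's inequality, the probability that this occurs in any list of any split is at most
$$CNL\sum_{j\ge0}\exp(-4^jn_2k^2/C)\to0.$$
Otherwise every initial segment has $\sum g_e\ge\frac12\sum w_e$. Since $w_e\ge\varepsilon^2k^2/2$, summing over lists proves the lemma. ∎

For nonempty $G$, let $(\xi_e)_{e\in G}$ be a centred normal vector with the covariance of $(U_{e1})_{e\in G}$. Define
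$$u_n(\alpha)=E\min_{G}\{\rho_e/\tau+\xi_e/(\alpha L)^{1/2}\}.$$
The next lemma uses Lindeberg replacement with a smoothed minimum, as in Chatterjee (2005) and Chernozhukov et al. (2013).

**Lemma 4.** *If $|A|/n\to\alpha>0$, then $\min_G(\rho_e+\bar U_e^A)/\tau$ and $\min_Gr_e^A/\tau$ both equal $u_n(\alpha)+o_P(1)$.*

*Proof.* By Lemma 1 it suffices to treat the first minimum. Fix $\varepsilon>0$, put $b=L/\varepsilon$, and let
$$F(z)=-b^{-1}\log\sum_G\exp\{-b(\rho_e/\tau+z_e)\}.$$
This is within $2\varepsilon$ of $\min_G(\rho_e/\tau+z_e)$. Let $\pi_e(z)$ be the summands, normalized to have sum one. If $\psi$ has three bounded derivatives, the third derivative of $\psi\{F(z)-u_n(\alpha)\}$ in direction $h$ is at most $Cb^2\sum_e\pi_e(z)|h_e|^3$ in absolute value. Jensen's inequality gives, for $0\le a\le1$,
$$\pi_e(z+ah)\le\pi_e(z)\sum_{e'}\pi_{e'}(z)\exp(b|h_e|+b|h_{e'}|).$$

Replace the vectors $h=(U_{el})_e/(|A|\tau)$, one at a time, by independent normal vectors with the same covariance. The first two Taylor terms have equal expectations. Since $b/(|A|\tau)=O(\tau/\varepsilon)\to0$, the last display and Hölder's inequality bound each expected remainder by $Cb^2(n\tau)^{-3}$. The total error is $O(\tau/\varepsilon^2)$.

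After the replacement, the minimum has mean $u_n(\alpha)+o(1)$ and variance $O(1/L)$, by Gaussian concentration. Choose $\psi$ with values in $[0,1]$, equal to zero on $[-3\varepsilon,3\varepsilon]$ and to one outside $[-4\varepsilon,4\varepsilon]$. It follows that the original minimum is whp within $6\varepsilon$ of $u_n(\alpha)$. ∎

The main step is the following. One low correlation in a larger sample forces many equally low correlations in the training set, whatever their dependence.

**Proposition 1.** *Suppose that $\rho_e\ge c\tau$ on $G$, $\theta<\alpha<1$ and $u_n(\alpha)\to u'<c$. Let $0<\gamma<(\alpha-\theta)(c-u')^2/2$ and $\varepsilon>0$. In any given split, whp the set*
$$S=\{e\in G:|x_e/\tau-u'|\le\varepsilon\}$$
*has at least $p^\gamma$ elements.*

*Proof.* We may take $\varepsilon$ small. Choose $A\supset A_1$ with $|A|=\lfloor\alpha n\rfloor$, and put $B=A\setminus A_1$. Let $e^*$ be the first pair minimizing $\rho_e+\bar U_e^A$. It depends only on the unordered observations in $A$. Given these, $\bar U_{e^*}^{A_1}$ is the mean of a simple random sample. Its expectation is $\bar U_{e^*}^A$ and its variance is at most
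$$Cn^{-2}\max_i\sum_lZ_{il}^4=O_P\{n^{-2}(n+L^2)\}=o_P(\tau^2).$$
Here we used Gaussian concentration for $(\sum_lZ_{il}^4)^{1/4}$, which is 1-Lipschitz with mean at most $(3n)^{1/4}$.

Thus $\bar U_{e^*}^{A_1}$, and hence also $\bar U_{e^*}^B$, equals $\bar U_{e^*}^A+o_P(\tau)$. By Lemmas 1 and 4, both $x_{e^*}/\tau$ and $r_{e^*}^B/\tau$ tend to $u'$ in probability. So whp some $e\in S$ has $r_e^B\le(u'+\varepsilon)\tau$.

The set $S$ is independent of the observations in $B$. A conditional union bound therefore gives
$$\mathrm{pr}(|S|<p^\gamma)\le o(1)+p^\gamma\{p^{-(\alpha-\theta)(c-u'-\varepsilon)^2/2+o(1)}+O(p^{-10})\}.$$
The bound $E\max_G(-\xi_e)\le2L^{1/2}$ implies $c-u'\le2\alpha^{-1/2}$, so $\gamma<2$. Hence the right side tends to zero. ∎

**Proof of Theorem 1.** The assumption $c>c^*(\theta,\beta)$ implies $c>2\theta^{-1/2}$, $c>2+s_0$ and
$$\theta(c-s)^2+(1-\theta)s^2>4\qquad(0\le s\le s_0). \tag{A.6}$$

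*Step 1: an upper bound for $\hat t$.* Fix $\varepsilon>0$ and let $t_1=(2\theta^{-1/2}+\varepsilon)\tau$. By (A.2) and Lemma 3, whp $D_H(t)=0$ and $D_G(t)\ge D_G(t_1)$ for all $t\ge t_1$. Hence whp $\hat t\le t_1$.

*Step 2: no pair in $H$ is selected.* Suppose first that $\theta<1$. Put $t_0=(2+\varepsilon)\tau$ and $t'=(2+2\varepsilon)\tau$, with $\varepsilon$ small. Whp $\max_H|r_e|<t_0$. Since $M(t_0)\to\infty$, Lemmas 2 and 3 show that whp $D\ge m(t_0)/2$ on $[0,t_0]$. On the other hand,
$$\beta-\theta(c-2)^2/2<\beta(1-\theta)\le2-2\theta.$$
So (A.3) and (A.4) give $D(t')=o_P\{m(t_0)\}$, and whp $\hat t>t_0$.

If $\theta=1$, then $\lambda=o(L)$. Define $t_0$ by $M(t_0)=\exp(\lambda/4)$, so that $t_0\ge\tau$ for large $n$. Comparing the two null densities gives
$$Q_{n_1}(t_0)/Q_n(t_0)\ge(b_{n_1}/b_n)(1-\tau^2)^{-n_2/2}\ge\tfrac12\exp(\lambda/2).$$
Therefore $|H|Q_n(t_0)\to0$, and whp $\max_H|r_e|<t_0$. By Lemmas 2 and 3, whp $D>0$ on $[0,t_0]$. By (A.2) and $c>2+s_0$, whp $D(t_1)=0$ when $\varepsilon$ is small. Again whp $\hat t>t_0$.

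*Step 3: no pair in $G$ is missed.* Passing to subsequences, assume that $G$ is nonempty and $u_n(1)\to u\le\infty$. Since $E\max_G(-\xi_e)\le s_0L^{1/2}$,
$$u_n(\alpha)\ge c-s_0\alpha^{-1/2}. \tag{A.7}$$
If $u>2\theta^{-1/2}$, Step 1 and Lemma 4 finish the proof. By (A.7), this is always the case when $\theta=1$.

Suppose then that $\theta<1$ and $u\le2\theta^{-1/2}<c$. By (A.6), we can choose $\alpha\in(\theta,1)$ with $s_0\alpha^{-1/2}<c$ and
$$\theta(c-s)^2+(\alpha-\theta)s^2>4\qquad(0\le s\le s_0\alpha^{-1/2}). \tag{A.8}$$
Along a further subsequence, $u_n(\alpha)\to u'$. Evaluate the minimum defining $u_n(\alpha)$ at the pair that minimizes for $\alpha=1$. Since $\rho_e/\tau\ge c$, this gives
$$c-u_n(\alpha)\ge\alpha^{-1/2}\{c-u_n(1)\}.$$
Together with (A.7), it follows that $0<u'<u$. By (A.8) with $s=c-u'$, there are $\gamma$ and $0<\varepsilon<\min(u'/2,u-u')$ such that
$$\max\{0,\ 2-\theta(u'-2\varepsilon)^2/2\}<\gamma<(\alpha-\theta)(c-u')^2/2.$$

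The event in Proposition 1 has the same probability in every split. By Markov's inequality, whp it occurs in at least half of them. Put $a=(u'-2\varepsilon)\tau$. Lemma 3 and (A.3) show that whp, for all $t\ge(u'+\varepsilon)\tau$,
$$D(t)-D(a)\ge\tfrac12c_0\tau^2p^\gamma-\Big\langle\sum_H|g_e|\mathcal I(|x_e|>a)\Big\rangle>0.$$
By Lemma 4, whp $\hat t<(u'+\varepsilon)\tau<\min_Gr_e$. ∎

**Proof of Theorem 2.** Let $s$ attain the maximum in (2). Choose $c'$ with $\max(c,s)<c'<c^*(\theta,\beta)$, and put $p_0=\max(2,\lfloor p^{s^2/4}/2\rfloor)$. Then $|G|\le p^{s^2/2}\le p^\beta$ and $|G|=p^{s^2/2+o(1)}$. Linked pairs must share an index outside $\{1,\dots,p_0\}$, and they have $\kappa=c'\tau$. The sum in Condition 1 is therefore at most $p^{-1+o(1)}$.

The $\xi_e$ have variances tending to one and covariances $O(\tau)$. The Sudakov–Fernique inequality and (A.7), with $s$ in place of $s_0$, give $u_n(1)\to c'-s$. By Lemma 4,
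$$\min_Gr_e/\tau\to c'-s>0\quad\text{in probability}. \tag{A.9}$$

Our choice of $c'$ gives $\theta(c'-s)^2+(1-\theta)s^2<4$. Thus
$$2-\theta v^2/2>\max\{0,\ s^2/2-\theta(c'-v)_+^2/2\}$$
at $v=c'-s$, and hence at some $v_2>c'-s$. By (A.3), (A.4) and Lemma 2, $D(t)=\{1+o_P(1)\}m(t)$ uniformly on $[0,v_2\tau]$. Fix $v_1\in(c'-s,v_2)$. Since $m$ is decreasing and $m(v_1\tau)/m(v_2\tau)\to\infty$, whp $\hat t>v_1\tau$. By (A.9), a pair in $G$ is missed.

For the last claim, take instead $s=s_0$ and $\max(c,s_0)<c'<2+s_0$. The limit in (A.9) is then below 2. By Lemmas 1 and 2(a), whp $\max_H|r_e|>v\tau$ for each fixed $v<2$. So whp no threshold separates $G$ from $H$. ∎

**Proof of Theorem 3.** Here $\theta=1$ and $L=o(n_2)$, and Condition 3 gives $k/\tau\to\infty$. By Lemmas 1 and 3, whp $D_G\ge0$, $D_G=0$ on $[0,3\tau]$, and all $|r_e|,|x_e|$ with $e\in H$ are below $3\tau$. We show that one unusually large null correlation is selected with probability bounded away from zero.

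*Step 1: expansion for one pair.* For $e\in H$, let $\mathbf u,\mathbf v$ be its two centred data vectors, scaled to unit length. Change the sign of $\mathbf v$ if necessary so that $r=\mathbf u^T\mathbf v\ge0$, and write $\mathbf v=r\mathbf u+(1-r^2)^{1/2}\mathbf w$. Then $(\mathbf u,\mathbf w)$ is independent of $r$. Given $\mathbf u$, the vector $\mathbf w$ is uniform on the unit sphere orthogonal to $\mathbf 1$ and $\mathbf u$.

Let $\mathbf u_A$ be $\mathbf u$ with the coordinates outside $A$ set to zero. Normal and chi-squared tail bounds show that whp, for all pairs, all splits and $A\in\{A_1,A_2\}$,
$$\|\mathbf u_A\|^2=\frac{|A|}n\big[1+O\{(L/|A|)^{1/2}\}\big],\qquad(\mathbf 1^T\mathbf u_A)^2=O(|A|L/n). \tag{A.10}$$
The same holds for $\mathbf v$, and $r_e^A=O\{(L/|A|)^{1/2}\}$. Substitution in the definition of $r_e^A$ gives
$$r_e^A=r+(n/|A|)\,\mathbf u_A^T\mathbf w+O(L/|A|). \tag{A.11}$$

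For each split put $\eta=nn_2^{-1/2}\mathbf u_{A_1}^T\mathbf w=-nn_2^{-1/2}\mathbf u_{A_2}^T\mathbf w$. Set all the $\eta$ to zero if (A.10) fails for $\mathbf u$ in some split. Under (A.10), the projection of $\mathbf u_{A_2}$ orthogonal to $\mathbf 1$ and $\mathbf u$ has squared length $\{1+o(1)\}n_2/n$. Hence each $\eta$ is uniformly subgaussian and asymptotically standard normal. The vector of all $N$ values is symmetric and independent of $r$.

Call $e$ *regular* if
$$\langle\eta\rangle\le0,\qquad\langle|\eta|\rangle\ge c_1,\qquad\langle\eta^2\rangle\le C_1.$$
By symmetry and Markov's inequality, we can fix $c_1,C_1>0$ so that this has probability at least $1/4$.

Put $f=n_2/n_1$ and $d=(x_e-r)/f$. Since $(L/n_2)^2/\tau^2=\lambda n^2/n_2^3\to0$, (A.11) gives, uniformly,
$$d=\tau\lambda^{-1/2}\eta+o(\tau),\qquad y_e=r-d+o(\tau),\qquad x_e=r+o(\tau).$$
Consequently
$$g_e=r(r-2d)-(2f+f^2)d^2+o(\tau^2)=r(r-2d)+o(\tau^2)(1+\eta^2). \tag{A.12}$$

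*Step 2: crossings of a fixed level.* Put $\zeta(t)=-\log\{|H|Q_n(t)\}$ and $\zeta_e=\zeta(|r_e|)$. Then $\mathrm{pr}(\zeta_e>z)\le\exp(-z)/|H|$, with equality for $z\ge0$. The function $\zeta$ is convex by log-concavity. By Lemma 1, its slope on $[0,3\tau]$ is at most $\{\zeta(4\tau)-\zeta(3\tau)\}/\tau\le4L/\tau$.

Fix a large $K$, on which the constants below do not depend, and define $t'\sim2\tau$ by $\zeta(t')=2K$. Suppose that $|\zeta_e-2K|\ge K$ and that $x_e$ and $r$ lie on opposite sides of $t'$. Then $f|d|\ge|\zeta_e-2K|\tau/(4L)$. Since $fL\sim\lambda$ is bounded,
$$|\eta|\ge\frac{|\zeta_e-2K|}{6\lambda^{1/2}},\qquad|g_e|\le C\tau^2(1+\lambda^{-1/2}|\eta|)\le\frac{C\tau^2\eta^2}K. \tag{A.13}$$

*Step 3: comparison of thresholds.* Let $e$ be regular with $\zeta_e>3K$, and let $t\ge r$. By (A.12) and (A.13), its contribution to $D(t)-D(t')$ is at least
$$rJ\{(t-r)/f\}-C\tau^2/K-o(\tau^2),\qquad J(z)=\langle(r-2d)\mathcal I(d\le z)\rangle.$$
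The function $J$ is nondecreasing up to $r/2$ and nondecreasing afterwards. Regularity gives $J(\infty)\ge r-o(\tau)$ and $J(0)\ge2\langle d_-\rangle\ge c_1\tau\lambda^{-1/2}-o(\tau)$. So for large $K$ the contribution is at least $c_2\tau^2$, for a constant $c_2>0$ and all $t\ge r$.

By (A.13), the pairs with $\zeta_e\le K$ together contribute at most $C\tau^2W$ in absolute value, where
$$W=\sum_{e\in H}\mathcal I(\zeta_e\le K)\big\langle\eta_e^2\,\mathcal I\{|\eta_e|\ge(2K-\zeta_e)/C\}\big\rangle.$$
Independence of $\eta_e$ and $\zeta_e$ gives
$$EW\le C\sum_{j\ge0}\exp\{j-K-(K+j)^2/C\}\le C\exp(-K^2/C).$$

By Lemma 2(a), with probability at least $\frac14\exp(-3K)-\exp(-4K)-o(1)$, one regular pair $e$ has $\zeta_e>3K$ and all other pairs in $H$ have $\zeta_{e'}\le K$. By Markov's inequality, requiring also that $CW<c_2$ removes probability at most $C\exp(-K^2/C)$. For large fixed $K$, the remaining probability is bounded away from zero. On this event $D(t)>D(t')$ for all $t\ge|r_e|$, so $e\in\hat G(\hat t)$. ∎

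**Proof of Theorem 4.** Again $\theta=1$ and $k/\tau\to\infty$. Step 1 of the proof of Theorem 1 did not use $\lambda\to\infty$. With (A.2), it shows that whp $\hat t\le3\tau<\min_Gx_e$ and $D(3\tau)=0$. This proves the first claim.

Fix a large $M_0$ and define $t_0\sim2\tau$ by $M(t_0)=M_0$. By Lemma 2, outside an event of probability $CM_0^{-1/3}+o(1)$, the following hold:

- $\hat t>t_0$;
- the number $J$ of pairs in $H$ with $|x_e|>t_0$ lies in $[M_0/2,2M_0]$;
- no two of these pairs are linked.

List these pairs by decreasing $|x_e|$. By (A.2), each has $|x_e|=\{2+o_P(1)\}\tau$.

Condition on the training data. The products $Z_{il}Z_{jl}$ belonging to unlinked pairs are uncorrelated, with unit variance and bounded third moments. By the multivariate central limit theorem, the $J$ variables $n_2^{1/2}\mathrm{sign}(x_e)y_e$ are asymptotically independent and standard normal, uniformly over the possible lists. Moreover,
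$$\frac{n_2^{1/2}g_e}{4\tau}=\frac{|x_e|}{2\tau}\Big\{n_2^{1/2}\mathrm{sign}(x_e)y_e-\frac{n_2^{1/2}|x_e|}2\Big\}.$$
So the scaled partial sums of the $g_e$ converge to the first $J$ steps of a random walk $(S_j)$ with $N(-\lambda_0^{1/2},1)$ increments. The number $Y_n$ is the index in $\{0,\dots,J\}$ maximizing these partial sums. Letting $n\to\infty$ and then $M_0\to\infty$ shows that $Y_n$ converges in law to $Y=\arg\max_{j\ge0}S_j$.

By time reversal, $\mathrm{pr}(Y=j)=a_j\,\mathrm{pr}(Y=0)$, where $a_0=1$ and $a_j=\mathrm{pr}(S_1>0,\dots,S_j>0)$. The Sparre Andersen identity (Feller, 1971, Section XII.7) states that
$$\sum_{j\ge0}a_jz^j=\exp\Big\{\sum_{j\ge1}\frac{z^j}j\,\mathrm{pr}(S_j>0)\Big\}.$$
Since $\mathrm{pr}(S_j>0)=\Phi\{-(j\lambda_0)^{1/2}\}$, dividing by the value at $z=1$ completes the proof. ∎

## References

Anderson, T.W., 2003. An Introduction to Multivariate Statistical Analysis, 3rd ed. Wiley, New York.

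Bickel, P.J., Levina, E., 2008. Covariance regularization by thresholding. Annals of Statistics 36, 2577–2604.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B., 2018. Variable selection with Hamming loss. Annals of Statistics 46, 1837–1875.

Cai, T., Liu, W., 2011. Adaptive thresholding for sparse covariance matrix estimation. Journal of the American Statistical Association 106, 672–684. (Numbering as in arXiv:1102.2237.)

Chatterjee, S., 2005. A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Annals of Statistics 41, 2786–2819.

Fang, Y., Wang, B., Feng, Y., 2013. Tuning parameter selection in regularized estimations of large covariance matrices. arXiv:1308.3416.

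Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York.

Gao, Z., Stoev, S., 2020. Fundamental limits of exact support recovery in high dimensions. Bernoulli 26, 2605–2638.

Jiang, B., 2013. Covariance selection by thresholding the sample correlation matrix. Statistics and Probability Letters 83, 2492–2498.

Lyu, Z., Tai, W.M., Kolar, M., Aragam, B., 2024. Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047.

Nelson, E., 1973. The free Markoff field. Journal of Functional Analysis 12, 211–227.

Shao, J., 1993. Linear model selection by cross-validation. Journal of the American Statistical Association 88, 486–494.

Woodroofe, M., 1982. On model selection and the arc sine laws. Annals of Statistics 10, 1182–1194.

Yang, Y., 2007. Consistency of cross validation for comparing regression procedures. Annals of Statistics 35, 2450–2473.

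Zhang, P., 1993. Model selection via multifold cross validation. Annals of Statistics 21, 299–313.
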